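# How Small Can the Smallest Coefficient of an Aggregated Equation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system $Ax=b$ in nonnegative integers is aggregated into one equation with positive coefficients, that equation can be tested with a table whose size is its smallest coefficient. We ask how small this coefficient can be if an inconsistent system is to remain inconsistent. Suppose the columns of $A$ generate $\mathbb Z^m$ and the linear relaxation is nonempty and bounded. We determine the answer for every $b$, up to a factor that depends only on $A$. It is a product of linear programming ranges of variables, selected by a finite abelian group. For fixed $A$ and $\|b\|_\infty\le B$, its worst case is $\Theta(B^{\rho-1})$ for an explicit integer $\rho$. In particular, for a fixed objective and a fixed bounded constraint matrix whose Gomory groups are cyclic, tables of bounded size determine the optimal value for all right hand sides. For knapsack problems whose best item has coprime weight $a\ge16$ and value $c\ge16$, the worst case lies between $ac/8$ and $ac$. Approximating the least coefficient is NP-hard when $A$ is part of the input.

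---

Consider the Consistency Problem: given $A\in\mathbb Z^{m\times n}$ with columns $A_1,\dots,A_n$, and $b\in\mathbb Z^m$, decide whether

$$Ax=b,\qquad x\in\mathbb Z_+^n \tag{1}$$

has a solution. A row vector of multipliers $y\in\mathbb Z^m$ aggregates (1) into

$$\sum_{j=1}^n\alpha_jx_j=\beta,\qquad x\in\mathbb Z_+^n,\qquad\text{where }\alpha_j=yA_j,\ \beta=yb. \tag{2}$$

Suppose all $\alpha_j$ are positive, and let $\alpha_{\min}$ be the smallest. Equation (2) is decided by a table that lists the least representable number in each residue class modulo $\alpha_{\min}$. Computing the table takes $O(n+\alpha_{\min}^2)$ operations, however large the other coefficients are.

Babayev, Glover and Ryan [1] based a knapsack algorithm on this fact. They aggregate the objective with the constraint and lower the objective level until the equation becomes consistent. In their experiments with correlated data, $\alpha_{\min}$ never exceeded 2,295, although capacities approached $10^7$. Such a scan finds the optimal value provided that inconsistent levels stay inconsistent. It does not need (1) and (2) to have the same solutions.

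Accordingly, we say that $y$ *refutes* $b$ if (2) has no solution. For an inconsistent system (1), put

$$\tau(b)=\min\{\alpha_{\min}:\ y\text{ refutes }b,\ \ yA>0\}.$$

**Question.** How large is $\tau(b)$? For which matrices does it stay bounded as $b$ grows, and how fast does it grow for the others?

Earlier work mainly concerns aggregation that preserves the solution set [3, 7, 10, 12, 13]. For fixed $A$ and right hand sides of size $B$, the best general guarantee we know from these constructions is $O(B^{m-1})$. The lower bounds of Veselov and Shevchenko [14–16] concern equations that preserve the solutions, or the vertices, of a consistent system. Aggregation that preserves only consistency appears in Kannan [10] and in Poirion, Ky and Liberti [13], and Dokka, Letchford and Mansoor [6] study the complexity of surrogate equations. To our knowledge, the least possible $\alpha_{\min}$ has not been determined. We obtain matching upper and lower bounds for each matrix and each right hand side. For $m\ge2$ the true exponent is always at most $m-2$, and it can be $0$ for any $m$.

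Section 1 states the formula for $\tau(b)$. Section 2 proves the lower bound, and Section 3 constructs multipliers that attain it. Section 4 derives the growth exponent and applies it to integer programs. Section 5 treats knapsack problems and a class of systems governed by graph coloring.

## 1. A Formula for the Smallest Coefficient

### Assumptions

Throughout we assume:

(i) the columns of $A$ generate the lattice $\mathbb Z^m$;

(ii) $Ax=0$ and $x\ge0$ imply $x=0$.

Condition (i) is a normalization, obtained by rewriting (1) in a basis of the lattice generated by the columns. Under it, $yA$ is integral only if $y$ is, so fractional multipliers add nothing. Condition (ii) says that $P(b)=\{x\in\mathbb R^n_+:Ax=b\}$ is bounded. It also gives an integer vector $y^0$ with $y^0A>0$. We write $S=\{Ax:x\in\mathbb Z_+^n\}$, and $\Delta$ for the largest absolute value of an $m\times m$ minor of $A$.

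If $P(b)$ is empty, then $\tau(b)\le\max_j y^0A_j$. For $m=1$, take $y=y^0$. For $m\ge2$, add to $y^0$ a large multiple of an integer inner normal of a facet of the cone of $A$ that separates $b$ from the cone. This makes $\beta$ negative and leaves unchanged the coefficients of the columns on that facet. In Sections 1–3 we therefore assume $P(b)\ne\emptyset$.

### Long Variables and Admissible Subgroups

The *range* of variable $j$ is $s_j=\max\{x_j:x\in P(b)\}$. Number the variables so that $s_1\ge\dots\ge s_n$. Averaging $n$ maximizers gives a point $\bar x\in P(b)$ with $\bar x_j\ge s_j/n$ for all $j$.

Call variable $j$ *long* if $s_j\ge\theta:=2n^2\Delta$, and let $1,\dots,f$ be the long variables. For $0\le k\le f$ define

$$L_k=\mathbb Z^m\cap\operatorname{span}(A_1,\dots,A_k),\qquad L=L_f,\qquad M=\mathbb ZA_1+\dots+\mathbb ZA_f .$$

Take a maximal independent set $I$ of long columns and extend it to a basis $J$ of $A$. Then $L/M$ is a quotient of $L/\mathbb ZA_I$, which embeds in the *Gomory group* $\mathbb Z^m/\mathbb ZA_J$. Hence

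$$L/M\text{ is a quotient of a subgroup of a Gomory group, and }|L/M|\le\Delta. \tag{3}$$

Working modulo $M$ amounts to dropping nonnegativity of the long variables, as in the relaxations of Gomory [8] and Wolsey [17]. The next lemma says that this relaxation is exact near $b$. Its proof is the proximity argument of Cook, Gerards, Schrijver and Tardos [4]. Let

$$Q=\Big\{\sum_{j\le f}\xi_jA_j:\ \xi_j\in\mathbb R,\ |\xi_j|\le s_j\Big\}.$$

**Lemma 1.** *If $h\in\mathbb Z^m\cap\frac1{2n}Q$ and $b+h+M$ meets $S$, then $b+h\in S$.*

*Proof.* Changing the long coordinates of $\bar x$ gives a real $x'\ge0$ with $Ax'=b+h$ and $x'_j\ge s_j/(2n)\ge n\Delta$ for $j\le f$. By hypothesis there is $z\in\mathbb Z^n$ with $Az=b+h$ and $z_j\ge0$ for $j>f$.

By Carathéodory's theorem and Cramer's rule, $x'-z=\sum_i\lambda_ig^i$ with at most $n$ terms and $\lambda_i\ge0$. Here each $g^i$ is an integer vector in the kernel of $A$, agrees in sign with $x'-z$, and has $\|g^i\|_\infty\le\Delta$. Put $z'=z+\sum_i\lfloor\lambda_i\rfloor g^i$. Each $z'_j$ lies between $z_j$ and $x'_j$, and within $n\Delta$ of $x'_j$. Thus $z'\ge0$ and $Az'=b+h$. ∎

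Suppose $b\notin S$. Call a subgroup $H$ *admissible* if

$$M\subseteq H\subseteq L\qquad\text{and}\qquad(b+H)\cap S=\emptyset .$$

Lemma 1 with $h=0$ shows that $M$ is admissible.

For any subgroup $H$ between $M$ and $L$, let $r_k$ be the least number of generators of the finite group $(L_k+H)/H$. A subgroup of a finite abelian group needs no more generators than the group, and $L_k/L_{k-1}$ is cyclic. So $r_k-r_{k-1}\in\{0,1\}$. Let $k_1<\dots<k_r$, where $r=r_f$, be the indices at which $r_k$ increases. Define

$$\Pi(H)=s_{k_2}s_{k_3}\cdots s_{k_r},\qquad \Pi(b)=\min\{\Pi(H):H\text{ admissible}\}. \tag{4}$$

The largest factor, $s_{k_1}$, is omitted, and $\Pi(H)=1$ if $r\le1$.

**Theorem 1.** *Let $A$ satisfy (i) and (ii), and let $b\notin S$ with $P(b)\neq\emptyset$. Then*

$$(2n\Delta)^{-2m}\,\Pi(b)\ \le\ \tau(b)\ \le\ (2n\Delta)^{9m}\,\Pi(b).$$

*The lower bound holds for the absolute value of every nonzero coefficient of every refuting equation, whatever the signs of its coefficients.*

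**Example.** Let $b_1\ge\dots\ge b_t$ be large odd numbers and let $0\le e<t$. The system

$$2x_i+x_i'=b_i\quad(i=1,\dots,t),\qquad x_0+x_1'+\dots+x_t'=e \tag{5}$$

is inconsistent, because every $x'_i$ must be odd. The long variables are $x_1,\dots,x_t$, with ranges $b_i/2$. We have $L=\mathbb Z^t\times\{0\}$ and $M=2L$, so $H/M$ is a binary linear code. The subgroup $H$ is admissible exactly when every codeword has more than $e$ zeros.

A code of dimension $k$ has a word with at least $k$ ones. Hence admissibility forces $r=t-k\ge e+1$. The code of all words supported on the first $t-e-1$ positions is admissible, and its indices $k_i$ are $t-e,\dots,t$. So, up to a factor depending only on $t$, $\tau(b)$ is the product of the $e$ smallest $b_i$.

## 2. The Lower Bound

We show that every coefficient of a refuting equation determines an admissible subgroup. The following observation lets us reason modulo that coefficient.

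**Lemma 2.** *Let $y$ refute $b$, and let $\alpha=yA_j>0$. If $h\in\mathbb Z^m$ and $yh$ is a nonpositive multiple of $\alpha$, then $b+h\notin S$.*

*Proof.* If $Ax=b+h$ with $x\in\mathbb Z_+^n$, increasing $x_j$ by $-yh/\alpha$ gives a solution of (2). ∎

Now let $y$ refute $b$, and let $\alpha$ be any nonzero coefficient. Replacing $y$ by $-y$ if necessary, assume $\alpha>0$. Put $\varepsilon=1/(2mn\Delta)$ and

$$\Lambda=\{h\in L:\ yh\equiv0 \bmod\alpha\},\qquad V=\operatorname{span}(\Lambda\cap\varepsilon Q),$$

$$\Lambda_0=\Lambda\cap V,\qquad H=\Lambda_0+M.$$

### The Subgroup $H$ Is Admissible

Choose a basis of $V$ from $\Lambda\cap\varepsilon Q$. This basis and the points of $\Lambda_0$ in its fundamental parallelepiped generate $\Lambda_0$, and they all lie in $m\varepsilon Q$. Change signs so that each generator $g$ satisfies $yg\le0$.

The images of these generators generate $H/M$ as a monoid, since this group is finite. A shortest sum representing a given class has distinct partial sums modulo $M$, so by (3) it has fewer than $\Delta$ terms. Each class of $H/M$ therefore contains a point

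$$h\in\Lambda\cap\Delta m\varepsilon Q=\Lambda\cap\tfrac1{2n}Q\qquad\text{with } yh\le0 .$$

Lemma 2 gives $b+h\notin S$. Lemma 1 then shows that $b+h+M$ misses $S$. Thus $H$ is admissible.

### Counting Residues

Let $i_1<\dots<i_p$ be the indices $k\le f$ for which $A_k\notin V+\operatorname{span}(A_1,\dots,A_{k-1})$. Consider the points

$$z_1A_{i_1}+\dots+z_pA_{i_p},\qquad z_l\in\mathbb Z,\quad 0\le z_l\le\varepsilon s_{i_l}.$$

If two of them are congruent modulo $\Lambda$, their difference lies in $\Lambda\cap\varepsilon Q\subseteq V$. The columns $A_{i_l}$ are independent modulo $V$, so the two points have the same coefficients $z_l$. Since $L/\Lambda$ embeds in $\mathbb Z/\alpha\mathbb Z$, we obtain

$$\alpha\ \ge\ \prod_{l=1}^p(\lfloor\varepsilon s_{i_l}\rfloor+1)\ \ge\ \varepsilon^m s_{i_1}\cdots s_{i_p}. \tag{6}$$

It remains to compare the indices $i_l$ with the indices $k_l$ of $H$. Let $p_k$ be the number of $i_l$ that are at most $k$. The group $(L_k+\Lambda_0)/\Lambda_0$ has free rank $p_k$. Its torsion subgroup lies in $(L\cap V)/\Lambda_0$, which embeds in $L/\Lambda$ and is therefore cyclic. So this group is generated by $p_k+1$ elements, and the same holds for its quotient $(L_k+H)/H$.

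Taking $k=k_{l+1}$ gives $p_k\ge l$, that is, $i_l\le k_{l+1}$ for $l=1,\dots,r-1$. The long ranges are nonincreasing and at least 1, so $s_{i_1}\cdots s_{i_p}\ge\Pi(H)$. Finally, $\varepsilon\ge(2n\Delta)^{-2}$, so (6) proves the lower bound in Theorem 1. ∎

## 3. Constructing the Multipliers

In this section $b\ne0$, $P(b)\ne\emptyset$, and $H$ is any subgroup between $M$ and $L$. We construct $y$ so that every solution of (2) satisfies $Ax-b\in H$.

### Describing $H$ by Congruences

Unimodular row operations change neither $\Delta$ nor the available equations (2). So we may assume that $A$, with its columns in the chosen order, is in row Hermite normal form. Each $L_k$ is then generated by an initial segment of the unit vectors. In particular $L=\mathbb Z^\ell\times\{0\}$ for some $\ell$.

Let $D$ be the product of the pivots. The pivot columns have entries at most $D$. Every column is a combination of them with coefficients at most $\Delta/D$ in absolute value. Hence all entries of $A$ are at most $m\Delta$ in absolute value.

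**Lemma 3.** *Let $q=|L/H|$. There are row vectors $\psi_1,\dots,\psi_r\in\{0,\dots,q-1\}^m$ such that*

*(a) $\psi_iA_j=0$ for $j<k_i$;*

*(b) if $h\in L$ and $\psi_ih\equiv0\bmod q$ for all $i$, then $h\in H$.*

*Proof.* Let $G=L/H$ and $G_k=(L_k+H)/H$. We first find homomorphisms $\gamma_i:G\to\mathbb Q/\mathbb Z$ with trivial common kernel such that $\gamma_i$ vanishes on $G_{k_i-1}$. Each $G_k$ is the direct sum of its primary parts, so we may construct the $\gamma_i$ on each primary part separately.

Fix a prime $p$, and denote $p$-parts by a superscript. Let $E=\{g\in G:pg=0\}$, a vector space over $\mathbb F_p$ of dimension $r'\le r$. Choose a basis $v_1,\dots,v_{r'}$ of $E$ such that each $E\cap G_k$ is spanned by an initial segment. Since $G_{k_i-1}$ has $i-1$ generators, $E\cap G_{k_i-1}\subseteq\langle v_1,\dots,v_{i-1}\rangle$ for $i\le r'$. It follows that

$$v_i\notin G^{(p)}_{k_i-1}+\langle v_1,\dots,v_{i-1}\rangle .$$

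Choose $\gamma_i$ on $G^{(p)}$ to vanish on the subgroup on the right but not at $v_i$. For $i>r'$, let $\gamma_i$ be zero on $G^{(p)}$. If the last nonzero coordinate of $v\in E$ is the $i$th, then $\gamma_i(v)\neq0$. So the common kernel has no element of prime order and is trivial.

The values of $\gamma_i$ lie in $\frac1q\mathbb Z/\mathbb Z$. For $l\le\ell$, let the $l$th entry of $\psi_i$ be $q$ times the value of $\gamma_i$ at the $l$th unit vector, reduced to $\{0,\dots,q-1\}$. Set the other entries to 0. Properties (a) and (b) follow. ∎

### The Procedure

Step 2 below is the positional encoding customary in aggregation [3, 10]. Here $\psi_1$ needs only the radix $q$, and the encoding prescribes $y$ only modulo $K$. Steps 3 and 4 use the remaining freedom to confine the variables.

**Procedure M.**

*Step 1.* List as $\eta_1,\dots,\eta_d$ the coordinate forms numbered $\ell+1,\dots,m$ and the forms $\psi_2,\dots,\psi_r$. Since $r\le\ell$, we have $d\le m$. Set $\sigma_l=\theta$ if $\eta_l$ is one of these coordinate forms, and $\sigma_l=s_{k_i}$ if it is $\psi_i$. Put $N_l=\lfloor6n^4\Delta^2\sigma_l\rfloor$.

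*Step 2.* With $\psi_1=0$ if $r=0$, put

$$\varphi=\sum_{l=1}^dN_1\cdots N_{l-1}\,\eta_l+N_1\cdots N_d\,\psi_1,\qquad K=qN_1\cdots N_d .$$

*Step 3.* For each $j$, take an optimal dual solution $u^j$ of the linear program defining $s_j$. Thus $u^jA\ge0$, $u^jA_j\ge1$ and $u^jb=s_j$. Put $u=\sum_ju^j/(1+s_j)$.

*Step 4.* Put $\lambda=n^2\Delta K(1+s_1)$. Choose $y\in\varphi+K\mathbb Z^m$ with $\|y-\lambda u\|_\infty\le K/2$.

**Lemma 4.** *The multipliers of Procedure M satisfy $yA>0$ and $yA_1\le(2n\Delta)^{9m}\Pi(H)$. Every solution $x$ of (2) satisfies $Ax-b\in H$.*

*Proof.* Step 3 gives $uA_j\ge1/(1+s_j)$ and $ub\le n$. Step 4 gives

$$|(y-\lambda u)A_j|\le m^2\Delta K/2\le\lambda uA_j/2 .$$

Hence

$$\tfrac12\lambda uA_j\le yA_j\le\tfrac32\lambda uA_j. \tag{7}$$

In particular $yA>0$ and $yb=yA\bar x\le\frac32\lambda n$. So every solution $x$ of (2) has $x_j\le3n(1+s_j)$, and the same bound holds for $|x_j-\bar x_j|$.

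Let $h=Ax-b=A(x-\bar x)$. We have $|\eta_lA_j|\le n^2\Delta^2$ for all $j$, and $\eta_lA_j=0$ whenever $s_j>\sigma_l$. Since $\sigma_l\ge2$,

$$|\eta_lh|\le3n^4\Delta^2(1+\sigma_l)<N_l .$$

From $yh=0$ we get $\varphi h\equiv0\bmod K$. Reducing modulo $N_1$, then $N_1N_2$, and so on, gives $\eta_1h=\dots=\eta_dh=0$, and finally $\psi_1h\equiv0\bmod q$. The coordinate forms show that $h\in L$, and Lemma 3 shows that $h\in H$.

For the size bound, note that $s_1\,uA_1\le ub\le n$. Also $s_1\ge1/\Delta$, by Cramer's rule at a vertex of $P(b)$, which is nonzero because $b\neq0$. So (7) gives

$$yA_1\le\tfrac32n^3\Delta K(1+1/s_1)\le3n^3\Delta^2K .$$

Since $6n^4\Delta^2\theta\le(2n\Delta)^6$, we have $K\le\Delta(2n\Delta)^{6m}\Pi(H)$. Therefore $yA_1\le(2n\Delta)^{6m+3}\Pi(H)$. ∎

If $H$ is admissible, Lemma 4 shows that $y$ refutes $b$. This completes the proof of Theorem 1.

The choice $H=M$ requires no advance knowledge of whether (1) is consistent. By Lemmas 1 and 4, the resulting equation is consistent exactly when (1) is. The proof of Lemma 1 converts any of its solutions into a solution of (1).

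## 4. Growth with the Right Hand Side

### The Exponent of a Matrix

For a set $J$ of columns, let $M(J)$ be the lattice they generate and $L(J)$ the set of integer points in their span. Suppose $b^\circ\in\mathbb Z^m$ and $b^\circ+M(J)$ misses $S$. Cosets of this kind also describe the holes of $S$; see Katthän [11]. Let $\rho(J,b^\circ)$ be the least number of generators of $L(J)/H$, over all subgroups $H$ with

$$M(J)\subseteq H\subseteq L(J),\qquad (b^\circ+H)\cap S=\emptyset .$$

Let $\rho$ be the maximum of 1 and all the numbers $\rho(J,b^\circ)$.

**Theorem 2.** *For a fixed matrix $A$ satisfying (i) and (ii), as $B\to\infty$,*

$$\max\{\tau(b):\ b\notin S,\ \|b\|_\infty\le B\}=\Theta(B^{\rho-1}).$$

*Thus $\tau$ is bounded exactly when $\rho=1$. Otherwise $\rho\le\min(m-1,\ n-m,\ \log_2\Delta)$.*

*Proof.* For the upper bound we may assume $P(b)\neq\emptyset$. All ranges are at most $y^0b=O(B)$. Take $J$ to be the long columns and $b^\circ=b$. Then some admissible $H$ has $r\le\rho$, so $\Pi(b)=O(B^{\rho-1})$.

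For the lower bound, suppose $\rho=\rho(J,b^\circ)\ge2$. Then $b^\circ+L(J)$ meets $S$. Hence, for large $N$, the point $b=b^\circ+N\sum_{j\in J}A_j$ has $P(b)\neq\emptyset$ and $s_j\ge N/2\ge\theta$ for all $j\in J$. Also $b\notin S$ and $\|b\|_\infty=O(N)$.

Let $H$ be admissible for $b$. Then $H\cap L(J)$ is one of the subgroups in the definition of $\rho(J,b^\circ)$. So $(L(J)+H)/H$ needs at least $\rho$ generators. If $k$ is the last index in $J$, it follows that $r_k\ge\rho$, and so $\Pi(H)\ge(N/2)^{\rho-1}$. Theorem 1 now gives both estimates.

It remains to bound the number $g$ of generators of $T=L(J)/M(J)$. Let $\ell$ be the rank of $L(J)$.

- As in (3), $|T|\le\Delta$, so $g\le\log_2\Delta$.
- The group $\mathbb Z^m/M(J)\cong\mathbb Z^{m-\ell}\oplus T$ is generated by the at most $n-\ell$ columns outside $J$, so $g\le n-m$.
- If $\ell=m$, then by (i) $S$ maps onto the finite group $\mathbb Z^m/M(J)$, and no coset misses $S$. So $g\le\ell\le m-1$. ∎

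### Integer Programs

Let $z^*=\max\{cx:A'x=b',\ x\ge0\text{ integer}\}$, where $c$ is integral, $A'$ satisfies (i) and (ii), and the program is feasible. Introduce a surplus variable $x_0\ge0$ and consider

$$A'x=b',\qquad cx-x_0=z. \tag{8}$$

The matrix of (8) again satisfies (i) and (ii). Suppose $y$ refutes the level $z=z^*+1$. A solution of the aggregated equation at a higher level would give one at $z^*+1$, by increasing $x_0$. So the aggregated equation is consistent exactly for $z\le z^*$, and one table serves the entire scan.

**Corollary.** *Fix $A'$ and $c$ as above, and suppose every Gomory group of $A'$ is generated by $g\ge1$ elements. Then $\tau(b',z^*+1)=O(B^{g-1})$ for all feasible $b'$ with $\|b'\|_\infty\le B$. In particular, it is bounded if all these groups are cyclic.*

*Proof.* We may assume that the relaxation of (8) at level $z^*+1$ is nonempty, so that $M$ is admissible. The lattice $L$ contains no vector $(0,k)$ with $k\neq0$. Otherwise $M$ would contain such a vector with $k<0$, and $(b',z^*+1+k)$ belongs to $S$.

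So $x_0$ is not long, and deleting the last coordinate is injective on $L$. It embeds $L/M$ in the corresponding quotient for the long columns of $A'$. By the argument for (3), $L/M$ is generated by $g$ elements. Hence $\Pi(M)=O(B^{g-1})$. ∎

**Example (continued).** Consider maximizing $2x_1+\dots+2x_t$ subject to $2x_i\le b_i$, with all $b_i$ odd. Here $g=t$. After a row operation, (8) at level $z^*+1$ becomes (5) with $e=t-1$. So the exponent $g-1$ in the Corollary is attained. This system has $m=t+1$ rows, so the exponent $m-2$ allowed by Theorem 2 is attained as well.

An equation with the same solution set cannot achieve the savings of the Corollary. The following statement adapts the pigeonhole argument of Veselov [15].

**Proposition.** *Suppose (1) has a solution $x^*$ with $x^*_i\ge N$ on a nonempty set $I$ of independent columns. If (2) has positive coefficients and the same solutions as (1), then $\alpha_{\min}\ge N^{|I|-1}$.*

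*Proof.* Let $\alpha_j=\alpha_{\min}$. Since $A_j\neq0$, we can delete one index from $I$ so that $A_j$ lies outside the span of the remaining columns. Let $z,z'$ be integer vectors supported on the remaining indices, with $0\le z,z'\le x^*$. Suppose $yA(z-z')=k\alpha_j$ for an integer $k\ge0$. Adding $k$ to the $j$th coordinate of $x^*-z+z'$ gives a solution of (2), and hence of (1). Then $A(z-z')=kA_j$, which forces $z=z'$. So these vectors give distinct residues modulo $\alpha_j$. ∎

Take, for instance, a program with $k$ constraints and cyclic Gomory groups, whose optimum has $k$ basic variables of order $B$. Preserving the optimal solutions requires $\alpha_{\min}=\Omega(B^{k-1})$. Preserving the optimal value requires only $\alpha_{\min}=O(1)$.

## 5. Two Classes of Hard Instances

### The First Class: Knapsack Problems

With one constraint, every Gomory group is cyclic. This accounts for the insensitivity to the capacity seen in [1]. In this case we can also determine the worst value of the constant. A *best item* is one with the largest ratio of value to weight. Part (a) below is essentially the construction of [1], and part (b) shows that it is optimal up to an absolute factor. The product $ac$ also governs the algorithm of Hu, Landa and Shing [9].

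**Theorem 3.** *Consider integer knapsack problems, written with a slack variable, that have a best item of weight $a$ and value $c>0$.*

*(a) For system (8), $\tau(b,z^*+1)\le ac$ for every capacity $b$.*

*(b) For all coprime $a,c\ge16$ there is such a problem in which every nonzero coefficient of every equation refuting the level $z^*+1$ exceeds $ac/8$ in absolute value. This holds with or without the surplus variable.*

*Proof.* Write points as (weight, value) pairs $(W,P)$, and put $\delta(W,P)=cW-aP$. Then $\delta\ge0$ on all columns.

(a) Let $g=\gcd(a,c)=w_0a+v_0c$, and take

$$(w,v)=\frac{ac}g(w_0,v_0)+\lambda\Big(\frac cg,-\frac ag\Big),$$

where $\lambda$ is a large integer coprime to $ac/g$. The two vectors on the right form a basis of $\mathbb Z^2$, so $\gcd(w,v)=1$. Also $wa+vc=ac$ and $v<-b$, and all aggregated coefficients are positive.

A solution of the aggregated equation gives a point $(b,z^*+1)+k(-v,w)$ of $S$, with $k$ an integer. Its weight is nonnegative, so $k\ge0$. Since $z^*\ge c\lfloor b/a\rfloor$, we have $\delta(b,z^*+1)<ac$. As $\delta(-v,w)=-ac$, this forces $k=0$, contradicting the optimality of $z^*$.

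(b) Let $N=ac$ and $b=15Na+a-1$. Use the light items $(a,P)$ for $1\le P\le c$, and the heavy items

$$\big(8Na+\lceil a\pi/c\rceil,\ 8Nc+\pi\big),\qquad1\le\pi\le\lfloor c/2\rfloor .$$

At most one heavy item fits, and it leaves room for exactly $7N$ light items. So $z^*=15Nc+\lfloor c/2\rfloor$, and the point $\hat b=(b,z^*+1)$ satisfies

$$\delta(\hat b)\ge ac/2-a-c\ge3ac/8 .$$

The set $S$ contains every integer point in each of two regions.

- *$P\ge0$ and $\delta\ge ac$.* Use $\lceil P/c\rceil$ light items and fill up with slack.
- *$P\ge16Nc$ and $\delta\ge2c$.* Obtain $P\bmod c$ from at most two heavy items, and the remaining value from best items. Their weight is less than $aP/c+2\le W$. Fill up with slack.

Suppose a refuting $y$ has a coefficient $\alpha$ with $0<\alpha\le ac/8$, after a change of sign if necessary. Since $\gcd(a,c)=1$, there is $h\in\alpha\mathbb Z^2$ with $-ac/4\le\delta(h)\le-ac/8$. Adding a multiple of $\alpha(a,c)$ puts the value coordinate of $h$ in $[Nc,3Nc]$.

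Then $\hat b+h$ lies in the second region and $\hat b-5h$ lies in the first. One of $yh$ and $-5yh$ is a nonpositive multiple of $\alpha$. This contradicts Lemma 2. ∎

### The Second Class: Critical Numbers and Colorings

Let $p$ be prime, and let $X$ be a nonempty set of nonzero vectors in $\mathbb F_p^t$. The *critical number* $\kappa(X)$ of Crapo and Rota [5] is the least codimension of a subspace that misses $X$. Represent the vectors with entries in $\{0,\dots,p-1\}$, and consider

$$px_i+\sum_{v\in X}v_iz_v=pN\quad(i=1,\dots,t),\qquad\sum_{v\in X}z_v=1. \tag{9}$$

To meet (i), append the columns $(0,2)$, $(0,3)$ and $(e_i,2)$ for $i\le t$, where $e_i$ is the $i$th unit vector. No integer solution can use them. The system is inconsistent because $0\notin X$.

**Theorem 4.** *For fixed $p$ and $X$, system (9) has $\tau=\Theta(N^{\kappa(X)-1})$ as $N\to\infty$. Moreover, for every fixed $\eta\in(0,1)$, it is NP-hard to distinguish inconsistent systems of binary length $\sigma$ with $\tau\le6$ from those with $\tau\ge2^{\sigma^{1-\eta}}$.*

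*Proof.* Let $N\ge\theta+1$. The long variables are the $x_i$, and their ranges lie in $[N-1,N]$. We have $L/M=\mathbb F_p^t$. The elements of $S$ with last coordinate 1 are the points $(px+v,1)$ with $x\in\mathbb Z_+^t$ and $v\in X$. So $H$ is admissible exactly when $H/M$ misses $X$. Hence

$$(N-1)^{\kappa(X)-1}\le\Pi(b)\le N^{\kappa(X)-1},$$

and Theorem 1 gives the first statement.

Now take $p=3$ and a graph on $t$ vertices with at least one edge. Let $X$ contain $e_i+2e_j$ for each edge $ij$ with $i<j$. A linear form that is nonzero on all of $X$ is a proper 3-coloring. So $\kappa(X)=1$ exactly when the graph is 3-colorable.

Suppose there is a proper coloring. Name the colors $y_i\in\{2,4,6\}$ with $y_1=2$, and use them as the multipliers of the first $t$ rows. Give the last row a multiplier $y_0\equiv3\bmod6$ with $y_0>3N\sum_{i\ge1} y_i$. Then $\beta<2y_0$, so a solution uses no appended column and at most one unit of the $z_v$. With none, the left side is even while $\beta$ is odd. With one, the left side is not divisible by 3 while $\beta$ is. So $\tau\le3y_1=6$.

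If the graph is not 3-colorable, Theorem 1 and Hadamard's inequality give $\tau\ge2^{-O(t^2\log t)}(N-1)$. Take $N=2^{t^k}$ for a fixed integer $k\ge3$ with $k/(k+1)>1-\eta$. Then $\sigma=O(t^{k+1})$, and $\tau\ge2^{\sigma^{1-\eta}}$ for large $t$. Since 3-colorability is NP-complete, the second statement follows. ∎

## 6. Concluding Remarks

The table needed to refute a system is governed by the number of congruences required to express its inconsistency once the long variables are freed in sign. The first congruence costs a constant, and each further one costs the range of a variable. A knapsack problem needs at most one, which is why the approach of [1] is insensitive to the capacity.

These results concern linear combinations of the given equations in the given variables. They are not running time bounds for integer programming. They do not apply to methods that shift or replace variables, or that use general finite groups as in Bell and Shapiro [2]. The two bounds of Theorem 1 differ by a factor $(2n\Delta)^{O(m)}$, and we have not determined the best dependence on $A$. Theorem 4 shows that, unless P = NP, no efficiently computable estimate can come within a polynomial factor of $\tau$ when $A$ is part of the input.
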